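# Wasserstein–Fisher–Rao descent for Gaussian mixtures beyond finite data: convergence and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2026) proved that explicit Wasserstein–Fisher–Rao descent with small steps converges for every finite data set, and that its limit is optimal under full-support initialization. We strengthen this theorem in three ways. First, the data set can be replaced by any compactly supported law on the line, and in higher dimensions by any law in an open dense class that contains all finite data sets. Second, the step-size threshold $\eta_0$ can be replaced by an explicit number larger than $2\sqrt{\eta_0}$. Third, on the line the likelihood gap after $n$ steps is always $O(n^{-2})$, with no nondegeneracy assumption. The same rate holds in any dimension for laws in our class whose support has positive volume. For $N$ samples from such laws, the expected gap is $O(n^{-2}+N^{-1})$ uniformly in $N$. The exponent $2$ is sharp on the line, and no exponent above $1$ holds for all data sets in all dimensions.

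## 1. Introduction

Nonparametric maximum likelihood fits a Gaussian location mixture by optimizing over the mixing distribution. The objective is defined for any data law, and we study a descent method for it at that level of generality.

Let $\mu$ be a compactly supported probability measure on $\mathbb R^d$. Put $\psi_y(x)=e^{-|x-y|^2/2}$. Omitting the Gaussian normalizing constant only shifts the loss. For $\rho\in\mathcal P(\mathbb R^d)$, define
$$
a_\rho(y)=\int\psi_y\,d\rho,\qquad
L_\mu(\rho)=-\int\log a_\rho\,d\mu,\qquad
g_{\mu,\rho}(x)=\int\frac{\psi_y(x)}{a_\rho(y)}\,\mu(dy).
\tag{1.1}
$$
Let $L_\mu^*=\inf L_\mu$. We drop the subscript $\mu$ when it is fixed. Always $\int g_\rho\,d\rho=1$. By convexity, $\rho$ minimizes $L$ exactly when $g_\rho\le1$.

If $\mu$ is an empirical measure, the minimizers are the nonparametric maximum likelihood estimators (NPMLEs). For general $\mu$, minimizing $L$ is the population problem. It is also the Lagrangian form of the quadratic rate–distortion problem for the source $\mu$.

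The Wasserstein–Fisher–Rao (WFR) descent of Yan, Wang and Rigollet (2024), with step sizes $\eta_n>0$ and $0<\gamma_n\le1$, is
$$
\begin{aligned}
\widetilde\rho_n&=(T_n)_\#\rho_n, & T_n&=\operatorname{id}+\eta_n\nabla g_{\rho_n},\\
\rho_{n+1}&=h_n\widetilde\rho_n, & h_n&=1-\gamma_n+\gamma_n g_{\widetilde\rho_n}.
\end{aligned}
\tag{1.2}
$$

Wang et al. (2026, Theorem 2.1) treat an empirical measure on $N$ points, with $\eta_n=\gamma_n=\eta$ at most an explicit threshold $\eta_0$. They show that the trajectory has finite length and converges to a stationary measure, which is optimal if $\rho_0$ has full support. Their proof replaces each iterate by $N+2$ atoms that reproduce its $N$ truncated fitted values. This is unavailable when $\mu$ has infinite support. It also leaves the convergence exponent unspecified.

We replace that reduction by one that does not involve $N$. Near an isolated complex critical point of the score $g_\rho$, every kernel $\psi_y$ equals a polynomial of fixed degree up to an error $O(|\nabla g_\rho|^2)$. Matching finitely many polynomial moments then matches all fitted values at once, up to an error bounded by the dissipation. This suffices to transfer an analytic gradient inequality.

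The rate needs a second argument. The gap controls the first two moments of the mass near each optimal atom. A vector field that recenters and contracts this mass then gives a gradient inequality with exponent $3/4$, however flat the optimal score is. The inequality is stable under changes of $\mu$.

### 1.1. Related work and attribution

The closest result is that of Wang et al. (2026). We take from it the square-root weights and the idea of matching the dissipation as an extra moment. Our substep estimates adapt theirs and those of Yan, Wang and Rigollet (2024). The mass-growth argument for optimality goes back to Chizat and Bach (2018). Yang et al. (2023) use a related transport and reweighting scheme for rate–distortion functions.

H. Wang (2026) used a theorem of Ax to show that finite homoscedastic Gaussian mixtures have finitely many critical points. Proposition 2.3(ii) is that argument applied to complex arcs. Lemma 3.3 follows the classical Banach-algebra proof of Weierstrass division (Grauert and Remmert, 1971).

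Chizat (2022) proves linear convergence of conic descent near a nondegenerate minimizer. Gupta and Mukherjee (2026) obtain an explicit $O(\log t/t)$ bound for the pure Fisher–Rao flow. Li, Zhang and Bing (2026) prove a sharp $t^{-2}$ rate, and a finite-sample version of it, for a particle method with exact weight optimization. Their setting is a well-specified finite mixture of logistic regressions. They also combine a moment inequality with an explicit ascent direction. Here the model is misspecified, and we must control an arbitrarily degenerate optimal score. Second-order identifiability is due to Chen (1995), and our zero count on the line is in the style of Lindsay (1983).

Section 2 states the results. Sections 3 and 4 prove convergence, and Section 5 identifies data laws to which it applies. Sections 6 and 7 prove the upper and lower rate bounds. Section 8 compares step sizes and records what remains open.

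## 2. Main results

Fix a closed ball $B\supseteq\operatorname{supp}\mu$ of positive radius. Let $d_{\rm BL}$ be the distance dual to the functions with supremum norm and Lipschitz constant at most one. It metrizes weak convergence. Define
$$
q_\rho=|\nabla g_\rho|^2+(g_\rho-1)^2,\qquad
\mathcal D(\rho)=\int q_\rho\,d\rho,\qquad
Z(\rho)=\{x\in\mathbb R^d:q_\rho(x)=0\}.
$$
We call $\rho$ *stationary* if $\mathcal D(\rho)=0$, that is, if it is supported on $Z(\rho)$. Since $\mu$ has compact support, $g_\rho$ extends to an entire function on $\mathbb C^d$.

**Definition 2.1.** The law $\mu$ has *finite type* if, for every stationary $\rho$, each point of $Z(\rho)$ is an isolated zero of $\nabla g_\rho$ in $\mathbb C^d$.

Our step-size condition is that, for some $\delta>0$ and all large $n$,
$$
\eta_n\ge\delta,\qquad\gamma_n\ge\delta,\qquad
\eta_n\|g_{\rho_n}\|_\infty\le2-\delta.
\tag{2.1}
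$$
For constant steps it can be checked in advance through
$$
\Gamma(\mu,\rho_0)=\int\exp\left\{\frac12\Big(\sqrt{2L_\mu(\rho_0)}+\int|y-y'|\,\mu(dy')\Big)^2\right\}\mu(dy).
\tag{2.2}
$$

**Theorem 2.2 (Convergence).** *Let $\mu$ have finite type, let $\rho_0\in\mathcal P(\mathbb R^d)$, and assume (2.1). Then*
$$
\sum_{n\ge0}d_{\rm BL}(\rho_{n+1},\rho_n)<\infty,
$$
*and $\rho_n$ converges weakly to a finitely supported stationary measure. If $\operatorname{supp}\rho_0=\mathbb R^d$, the limit minimizes $L$. Condition (2.1) holds for all constant steps $0<\eta<2/\Gamma(\mu,\rho_0)$ and $0<\gamma\le1$.*

**Proposition 2.3 (Laws of finite type).** *A compactly supported law $\mu$ has finite type in each of the following cases.*

- *(i) $d=1$.*
- *(ii) $\mu$ has finite support.*
- *(iii) $\mu$ is supported in a $d$-simplex, charges every vertex, and gives no mass to the rest of the boundary.*

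*Moreover, the laws of finite type form a weakly open and dense subset of $\mathcal P(B)$.*

Section 8 shows that $2/\Gamma>2\sqrt{\eta_0}>\eta_0$. By case (ii), Theorem 2.2 therefore contains Theorem 2.1 of Wang et al. (2026). By case (iii), any compactly supported law acquires finite type when $d+1$ suitably placed atoms of arbitrarily small mass are mixed in.

To compare data laws we use the dual Sobolev norm
$$
\|\nu-\mu\|_*=\sup\Big\{\Big|\int f\,d(\nu-\mu)\Big|:\|f\|_{H^d(B)}\le1\Big\}.
$$

**Theorem 2.4 (Rate).** *Suppose that $d=1$, or that $\mu$ has finite type and its support has positive Lebesgue measure. Then $L_\mu$ has a unique minimizer $\rho^*$. Let $\rho_0$ have full support.*

*(i) Under (2.1), there is $C<\infty$ such that*
$$
L(\rho_n)-L^*\le Cn^{-2},\qquad d_{\rm BL}(\rho_n,\rho^*)\le Cn^{-1/2}\qquad(n\ge1).
$$

*(ii) Fix constant steps with $0<\gamma\le1$ and $0<\eta<2/\sup_{\nu\in\mathcal P(B)}\Gamma(\nu,\rho_0)$. Let $\rho_n^\nu$ be the iterates for the data law $\nu$, started at $\rho_0$. There is $C<\infty$ such that, for every $\nu\in\mathcal P(B)$ and $n\ge1$,*
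$$
L_\nu(\rho^\nu_n)-L_\nu^*\le C\big(n^{-2}+\|\nu-\mu\|_*^2\big).
\tag{2.3}
$$

The law $\nu$ in (2.3) need not have finite type.

**Corollary 2.5 (Uniformity in the sample size).** *Work in the setting of Theorem 2.4(ii).*

*(i) Let $\mu_N$ be the empirical measure of $N$ independent draws from $\mu$. With $C$ independent of $n$ and $N$,*
$$
\mathbb E\big[L_{\mu_N}(\rho_n^{\mu_N})-L^*_{\mu_N}\big]\le C(n^{-2}+N^{-1}).
$$

*(ii) If $d=1$, then $\sup_{\nu\in\mathcal P(B)}\{L_\nu(\rho_n^\nu)-L_\nu^*\}\to0$ as $n\to\infty$.*

Thus $\sqrt N$ iterations bring the total log-likelihood within $O(1)$ of its maximum in expectation. On the line, one iteration count achieves a given accuracy for all data sets in $B$, of every size.

**Proposition 2.6 (Lower bounds).** *Fix constant steps $\eta=\gamma\in(0,1]$.*

*(i) For $\mu=(\delta_{-1}+\delta_1)/2$ and $\rho_0=\mathcal N(0,1)$, condition (2.1) holds and both bounds in Theorem 2.4(i) are attained up to constants.*

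*(ii) For every even $k\ge2$, there are a finite data set in some dimension and a full-support $\rho_0$ such that (2.1) holds and $L(\rho_n)-L^*\ge cn^{-k/(k-1)}$ for all $n\ge1$, with $c>0$.*

## 3. A gradient inequality by division and moment matching

### 3.1. Sublevel bounds and descent

Write $\pi_y=\psi_y\rho/a_\rho(y)$ for the posterior measure at $y$.

**Lemma 3.1.** *For $\nu\in\mathcal P(B)$, $\rho\in\mathcal P(\mathbb R^d)$ and $y\in\mathbb R^d$,*
$$
\sqrt{-2\log a_\rho(y)}\le\sqrt{2L_\nu(\rho)}+\int|y-y'|\,\nu(dy').
$$
*In particular, $\|g_{\nu,\rho}\|_\infty\le\Gamma(\nu,\rho_0)$ whenever $L_\nu(\rho)\le L_\nu(\rho_0)$.*

*Proof.* As in Jiang and Zhang (2009), Jensen's inequality gives
$$
|\nabla\log a_\rho(y)|^2\le\int|x-y|^2\,d\pi_y\le2\log\int e^{|x-y|^2/2}\,d\pi_y=-2\log a_\rho(y).
$$
Hence $(t-2\log a_\rho)^{1/2}$ is 1-Lipschitz for $t>0$, and so also for $t=0$. Compare its values at $y$ and $y'$, integrate in $y'$, and use Cauchy–Schwarz. The last assertion follows from $g_{\nu,\rho}\le\int a_\rho^{-1}d\nu$. ∎

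Let $\mathcal S_b$ be the set of positive measures of mass at most one with $a_\rho\ge b$ on $B$. We use (1.1) for these measures too. By Lemma 3.1, for fixed $\ell$ the sublevels $\{L_\nu\le\ell\}$, $\nu\in\mathcal P(B)$, all lie in one $\mathcal S_b$ with $b>0$.

All derivatives of the kernel are bounded. So for $\rho,\sigma\in\mathcal S_b$ and each $k$,
$$
\|g_\rho\|_{C^k}\le C,\qquad
\|g_\rho-g_\sigma\|_{C^k}\le C\sup_B|a_\rho-a_\sigma|\le C\,d_{\rm BL}(\rho,\sigma),
\tag{3.1}
$$
uniformly over data laws in $\mathcal P(B)$. The same bounds hold on compact subsets of $\mathbb C^d$. Consequently $L$ and $\mathcal D$ are weakly continuous. Also, $g_\rho\le1/2$ outside a ball that depends only on $B$ and $b$.

**Proposition 3.2.** *Suppose that $L(\rho_n)\le\ell$ and that step $n$ satisfies (2.1). With $c,C>0$ depending only on $B,\ell,\delta$,*
$$
L(\rho_n)-L(\rho_{n+1})\ge c\,\mathcal D(\rho_n),
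\tag{3.2}
$$
$$
d_{\rm BL}(\rho_n,\widetilde\rho_n)+d_{\rm BL}(\widetilde\rho_n,\rho_{n+1})\le C\sqrt{\mathcal D(\rho_n)},
\tag{3.3}
$$
$$
g_{\rho_n}(T_nx)\ge g_{\rho_n}(x)\qquad(x\in\mathbb R^d).
\tag{3.4}
$$

*Proof.* Drop the index $n$. Put $g=g_\rho$, $\tilde g=g_{\widetilde\rho}$, and
$$
G=\int|\nabla g|^2d\rho,\qquad R=\int(\tilde g-1)^2d\widetilde\rho.
$$
Since $\|g\|_\infty\ge1$, we have $\eta\le2$. We apply Jensen's inequality in two ways to the identity
$$
\psi_y(Tx)=\psi_y(x)\exp\{\eta(y-x)\cdot\nabla g(x)-\eta^2|\nabla g(x)|^2/2\}.
$$
Averaging over $y$ under $\psi_y(x)\mu(dy)/(a_\rho(y)g(x))$ gives
$$
\log\frac{g(Tx)}{g(x)}\ge\eta|\nabla g(x)|^2\Big(\frac1{g(x)}-\frac\eta2\Big)\ge0,
$$
which is (3.4). Averaging over $x$ under $\pi_y$, and then integrating against $\mu$, gives
$$
L(\rho)-L(\widetilde\rho)\ge\eta\int(1-\eta g/2)|\nabla g|^2d\rho\ge\delta^2G/2.
$$
In particular, (3.1) applies to $\widetilde\rho$. For the reaction, use Jensen's inequality under the posteriors of $\widetilde\rho$, then $\log h\ge\gamma\log\tilde g$, and then Taylor's formula for $t\log t$ at $1$:
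$$
L(\widetilde\rho)-L(h\widetilde\rho)\ge\int\tilde g\log h\,d\widetilde\rho
\ge\gamma\int\tilde g\log\tilde g\,d\widetilde\rho\ge\frac{\delta R}{2\|\tilde g\|_\infty}.
$$
Cauchy–Schwarz bounds the two distances in (3.3) by $2\sqrt G$ and $\sqrt R$. By (3.1), $\|\tilde g\circ T-g\|_{L^2(\rho)}\le C\sqrt G$. Since $R=\|\tilde g\circ T-1\|^2_{L^2(\rho)}$, the quantities $G+R$ and $\mathcal D(\rho)$ are comparable. This proves (3.2) and (3.3). ∎

### 3.2. Division by a perturbed gradient

**Lemma 3.3.** *Let $F:\mathbb C^d\to\mathbb C^d$ be entire, with an isolated zero at $z\in\mathbb R^d$. Let $P$ be the closed unit polydisc centered at $z$. There are $p\in\mathbb N$ and $r,\kappa,C>0$ with the following property. If $\widetilde F$ is entire with $\sup_P|\widetilde F-F|\le\kappa$, and $f$ is entire and real on $\mathbb R^d$, then some real polynomial $f_0$ of degree less than $p$ satisfies*
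$$
|f(x)-f_0(x)|\le C\sup_P|f|\;|\widetilde F(x)|^2\qquad(x\in z+[-r,r]^d).
$$

*Proof.* Take $z=0$. The products $F_iF_j$ have an isolated common zero there. By the local analytic Nullstellensatz, the ideal of germs that they generate contains all monomials of some degree $p\ge1$. Thus
$$
x^\alpha=\sum_{i,j}b_{\alpha ij}F_iF_j\qquad(|\alpha|=p)
$$
with $b_{\alpha ij}$ holomorphic near $0$.

Let $\mathcal A$ be the Banach algebra of power series with norm $\|f\|=\sum_\beta|f_\beta|r^{|\beta|}$. Choose $r\le1/2$ so that every $b_{\alpha ij}$ lies in $\mathcal A$. Cauchy's estimates give $\|f\|\le2^d\sup_P|f|$ for entire $f$.

Assign to each monomial of degree at least $p$ one divisor $x^\alpha$ of degree $p$. Grouping terms gives
$$
f=\Pi f+\sum_{|\alpha|=p}x^\alpha S_\alpha f.
$$
Here $\Pi$ truncates below degree $p$, and each $S_\alpha$ is linear with norm at most $r^{-p}$. Define an operator on $\mathcal A$ by
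$$
Af=\Pi f+\sum_{|\alpha|=p}\sum_{i,j}b_{\alpha ij}\widetilde F_i\widetilde F_j\,S_\alpha f.
$$
It is the identity when $\widetilde F=F$. For small $\kappa$ we therefore have $\|A-I\|\le1/2$ and $\|A^{-1}\|\le2$. Write $f=A(A^{-1}f)$ and take $f_0=\operatorname{Re}\Pi A^{-1}f$. The claim follows because the norm of $\mathcal A$ dominates the supremum over $[-r,r]^d$. ∎

### 3.3. Transfer of the analytic inequality

We use the Łojasiewicz inequality in its uniform form (Łojasiewicz, 1965; Wang et al., 2026, Lemma 3.3). Let $H$ be real analytic near a compact set $\mathscr K$, and let $\lambda\in\mathbb R$. Then there are $\theta\in[1/2,1)$ and $C$ such that $|H-\lambda|^\theta\le C|\nabla H|$ at all points of $\mathscr K$ where $|H-\lambda|$ is small enough.

**Proposition 3.4.** *Let $\mu$ have finite type and let $\widehat\rho$ be stationary. There are $\theta\in[1/2,1)$, $C<\infty$ and a weak neighborhood of $\widehat\rho$ on which*
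$$
|L(\rho)-L(\widehat\rho)|^\theta\le C\sqrt{\mathcal D(\rho)}.
\tag{3.5}
$$

*Proof.* The set $Z(\widehat\rho)$ is compact and discrete, hence finite. Apply Lemma 3.3 to $F=\nabla g_{\widehat\rho}$ at each of its points. Shrink the resulting closed cubes $U_j$ until they are disjoint.

Let $\rho$ be close to $\widehat\rho$ and write $\mathcal D=\mathcal D(\rho)$, which is then small. By (3.1), we may take $\widetilde F=\nabla g_\rho$. For each $y\in B$ and each $j$, this gives a polynomial $f_{y,j}$ of degree less than a fixed $p$ with
$$
|\psi_y-f_{y,j}|\le Cq_\rho\quad\text{on }U_j.
\tag{3.6}
$$
Off the cubes, $q_{\widehat\rho}$ is bounded away from zero, because it tends to $1$ at infinity. The same is true of $q_\rho$. So $\rho$ has mass at most $C\mathcal D$ there.

By Carathéodory's theorem, there is a positive atomic measure $\sigma_j$ on $U_j$ that agrees with $\rho|_{U_j}$ on $q_\rho$ and on all polynomials of degree less than $p$. Its number of atoms is bounded in terms of $p$ and $d$. Write
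$$
\sigma=\sum_j\sigma_j=\sum_{k=1}^Ks_k^2\delta_{x_k},
$$
with $K$ independent of $\rho$. Integrating (3.6) against both $\rho|_{U_j}$ and $\sigma_j$, we obtain
$$
\sup_B|a_\sigma-a_\rho|\le C\mathcal D,\qquad
0\le1-|s|^2\le C\mathcal D,\qquad
\int q_\rho\,d\sigma\le\mathcal D.
\tag{3.7}
$$
Now set
$$
H(s,x)=-\int\log\Big(\sum_ks_k^2\psi_y(x_k)\Big)\mu(dy)+|s|^2-1.
$$
This function is real analytic on $\{s\ne0\}$, since near each point the integrand has a bounded holomorphic extension uniformly in $y\in B$. Our representatives lie in the compact set where $1/2\le|s|^2\le1$ and every $x_k\in\bigcup_jU_j$. The derivatives are
$$
\partial_{s_k}H=2s_k\{1-g_\sigma(x_k)\},\qquad\nabla_{x_k}H=-s_k^2\nabla g_\sigma(x_k).
$$
By (3.1) and (3.7),
$$
|H-L(\rho)|\le C\mathcal D,\qquad
|\nabla H|^2\le4\int q_\sigma\,d\sigma\le8\int q_\rho\,d\sigma+C\mathcal D^2\le C\mathcal D.
$$
The Łojasiewicz inequality at level $L(\widehat\rho)$ now gives $|L(\rho)-L(\widehat\rho)|\le C\mathcal D^{1/(2\theta)}+C\mathcal D$. The first term dominates because $\mathcal D\le1$ and $2\theta\ge1$. ∎

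## 4. Finite length and optimality of the limit

*Proof of Theorem 2.2.* First take constant steps with $\eta\Gamma<2$. Lemma 3.1 and (3.2) show by induction that $L(\rho_n)\le L(\rho_0)$ and $\eta\|g_{\rho_n}\|_\infty\le\eta\Gamma$. So (2.1) holds.

Now assume (2.1). By (3.2), $L(\rho_n)$ eventually decreases to some $L_\infty\ge0$, and $\mathcal D(\rho_n)\to0$. Outside a fixed ball $g_{\rho_n}\le1/2$, so the mass there is at most $4\mathcal D(\rho_n)$. Hence the sequence is tight. Its limit points form a compact set of stationary measures with loss $L_\infty$.

Cover this set by finitely many neighborhoods from Proposition 3.4, and take the largest exponent $\theta$. Put $\Delta_n=L(\rho_n)-L_\infty$. For all large $n$, we have $\Delta_n^\theta\le C\sqrt{\mathcal D(\rho_n)}$. If $\Delta_n>0$, concavity and (3.2) give
$$
\Delta_n^{1-\theta}-\Delta_{n+1}^{1-\theta}\ge(1-\theta)\Delta_n^{-\theta}(\Delta_n-\Delta_{n+1})\ge c\sqrt{\mathcal D(\rho_n)}.
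\tag{4.1}
$$
If $\Delta_n=0$, the two outer terms vanish. Summing gives $\sum_n\sqrt{\mathcal D(\rho_n)}<\infty$, and (3.3) gives finite length. So there is a single limit point $\widehat\rho$. It is supported on the finite set $Z(\widehat\rho)$.

Suppose that $\rho_0$ has full support. Each $T_n$ is continuous with bounded displacement, so it is surjective by Brouwer's theorem. Since $h_n>0$, every $\rho_n$ has full support.

Assume for contradiction that $\sup g_{\widehat\rho}>1+2\kappa$ with $\kappa>0$. By (3.1) and (3.3), we can choose $n_1$ so that (2.1) holds from $n_1$ on, the open set $W=\{g_{\rho_{n_1}}>1+2\kappa\}$ is nonempty, and
$$
\sum_{n\ge n_1}\big(\|g_{\widetilde\rho_n}-g_{\rho_n}\|_\infty+\|g_{\rho_{n+1}}-g_{\widetilde\rho_n}\|_\infty\big)<\kappa.
$$
For $x_{n_1}\in W$, put $x_{n+1}=T_nx_n$. By (3.4), $g_{\widetilde\rho_n}(x_{n+1})\ge1+\kappa$ for all $n\ge n_1$. Therefore
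$$
1=\rho_n(\mathbb R^d)\ge\int_W\prod_{k=n_1}^{n-1}h_k(x_{k+1})\,d\rho_{n_1}\ge(1+\delta\kappa)^{n-n_1}\rho_{n_1}(W)\longrightarrow\infty.
$$
Thus $g_{\widehat\rho}\le1$, and $\widehat\rho$ is a minimizer. ∎

**Remark 4.1 (Starting near a minimizer).** Let $\mu$ have finite type and fix $\eta=\gamma\in(0,1]$. Take a small $d_{\rm BL}$-ball around a minimizer $\rho^*$ on which (3.5) holds and $\|g_\rho\|_\infty\le3/2$. Until the iterates leave this ball, (2.1) and (4.1) hold with $L^*$ in place of $L_\infty$. The length traveled up to and including the exit step is at most $C(L(\rho_0)-L^*)^{1-\theta}$. So there is no exit if $\rho_0$ is close enough to $\rho^*$, and $\sum_n\sqrt{\mathcal D(\rho_n)}\to0$ as $\rho_0\to\rho^*$.

## 5. Data laws of finite type

We use three standard facts about complex analytic sets (Chirka, 1989).

- A nonisolated point lies on a nonconstant holomorphic arc in the set.
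- A holomorphic function whose modulus attains its maximum on an irreducible set is constant there.
- A compact analytic subset of a domain in $\mathbb C^d$ is finite.

*Proof of Proposition 2.3.* Fix $\rho$, and let the dot denote the bilinear product on $\mathbb C^d$. Put
$$
\omega(dy)=\frac{e^{-|y|^2/2}}{a_\rho(y)}\,\mu(dy),\qquad G(x)=\int e^{x\cdot y}\,\omega(dy).
$$
Then $g_\rho(x)=e^{-x\cdot x/2}G(x)$, and the complex critical set is
$$
V=\{x\in\mathbb C^d:\nabla G(x)=xG(x)\}.
\tag{5.1}
$$

(i) The function $g_\rho$ is positive on $\mathbb R$ and tends to zero at infinity. So the entire function $g_\rho'$ is not identically zero, and its zeros are isolated.

(ii) We follow H. Wang (2026). Suppose that $x(t)$ is a nonconstant holomorphic arc in $V$ through a real point, where $G>0$. Among the finitely many germs $y\cdot x(t)$, $y\in\operatorname{supp}\mu$, choose a maximal family $f_1,\dots,f_r$ that is $\mathbb Q$-linearly independent modulo constants.

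By (5.1), the coordinates of $x(t)$ are rational functions of the germs $e^{y\cdot x(t)}$. Hence $r\ge1$, and these coordinates are algebraic over $\mathbb C(e^{f_1},\dots,e^{f_r})$. So $\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at most $r$ over $\mathbb C$. The theorem of Ax (1971) says that this degree is at least $r+1$ for any such independent family. This is a contradiction.

(iii) Let $\Sigma$ be the simplex. For $x\in V$ and every affine function $\lambda$, (5.1) gives
$$
\lambda(x)G(x)=\int\lambda(y)e^{x\cdot y}\,\omega(dy).
\tag{5.2}
$$
Put $u=\operatorname{Re}x$ and $M=\max_{y\in\Sigma}u\cdot y$. Let $v$ be a vertex attaining $M$, and let $\lambda_v$ be its barycentric coordinate. For interior $y$ we have $u\cdot y\le M-|u|\operatorname{dist}(y,\partial\Sigma)$. Hence
$$
e^{-M}|\lambda_v(x)G(x)|\ge\omega(\{v\})-\int_{\operatorname{int}\Sigma}e^{-|u|\operatorname{dist}(y,\partial\Sigma)}\,\omega(dy)\ge c>0
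$$
for large $|u|$, by dominated convergence.

Next take $\lambda(y)=u\cdot y-M$ in (5.2). Since $te^{-t}\le1$ for $t\ge0$,
$$
e^{-M}|u\cdot x-M|\,|G(x)|\le\omega(\Sigma).
$$
Divide the two bounds, and use $\operatorname{Re}(u\cdot x)=|u|^2$ and $|M|\le C|u|$. This gives $|u|^2\le C(1+|x|)$ on $V$. Therefore $\operatorname{Re}(x\cdot x)=2|u|^2-|x|^2\to-\infty$ as $|x|\to\infty$ in $V$.

On each irreducible component of $V$, the modulus of $e^{x\cdot x}$ thus attains its maximum, so it is constant. The component is then compact, hence a point. So $V$ is discrete.

Density follows from (ii). For openness, suppose that $\mu$ has finite type and is the limit of laws $\nu_n\in\mathcal P(B)$ that do not. Choose $\sigma_n$ stationary for $\nu_n$, and $z_n\in Z(\sigma_n)$ that is a nonisolated complex critical point. By (5.1), every real critical point is a weighted mean of points of $B$. So $z_n\in B$ and $\sigma_n\in\mathcal P(B)$.

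Along a subsequence, $z_n\to z$, $\sigma_n\to\sigma$, and $g_{\nu_n,\sigma_n}\to g_{\mu,\sigma}$ locally uniformly on $\mathbb C^d$. Then $\sigma$ is stationary for $\mu$ and $z\in Z(\sigma)$. The gradient of $g_{\mu,\sigma}$ has no zero on a small sphere in $\mathbb C^d$ around $z$. The same holds for $g_{\nu_n,\sigma_n}$ when $n$ is large. Its critical set inside the sphere is compact and analytic, hence finite. This contradicts the choice of $z_n$. ∎

## 6. The rate near the optimum

Assume the hypotheses of Theorem 2.4. Let $\rho^*$ be a minimizer, which exists by Theorem 2.2, and write $a^*=a_{\rho^*}$ and $g^*=g_{\rho^*}\le1$. The set $Z=\{g^*=1\}=\{z_1,\dots,z_J\}$ is finite, and $\rho^*=\sum_jw_j\delta_{z_j}$. Some weights may be zero.

The gap $\Delta(\rho)=L(\rho)-L^*$ satisfies the identity
$$
\Delta(\rho)=\int(1-g^*)\,d\rho+\int\Big(\frac{a_\rho}{a^*}-1-\log\frac{a_\rho}{a^*}\Big)d\mu,
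\tag{6.1}
$$
which holds for every data law. Both terms are nonnegative. Since $a_\rho/a^*$ is uniformly bounded on $B$, the second is at least $c\|a_\rho-a^*\|^2_{L^2(\mu)}$.

### 6.1. The gap controls two moments

**Lemma 6.1.** *For all $\rho\in\mathcal P(\mathbb R^d)$ and $f\in C_b^2(\mathbb R^d)$,*
$$
\Big|\int f\,d(\rho-\rho^*)\Big|\le C\|f\|_{C^2}\sqrt{\Delta(\rho)},\qquad
d_{\rm BL}(\rho,\rho^*)\le C\Delta(\rho)^{1/4}.
$$
*In particular, the minimizer is unique.*

*Proof.* Let $U_j$ be disjoint balls of small radius $r\le1$ around the $z_j$. Let $\omega$ be the mass of $\rho$ outside them. By (6.1), $\omega\le\min\{1,C_r\Delta\}\le\sqrt{C_r\Delta}$. Put
$$
m_{j,\alpha}=\int_{U_j}(x-z_j)^\alpha\,d(\rho-\rho^*),\qquad Q=\sum_j\sum_{|\alpha|\le2}|m_{j,\alpha}|.
$$
Taylor expansion of $\psi_y$ and (6.1) give, with $C$ independent of $r$,
$$
\Big\|\sum_j\sum_{|\alpha|\le2}\frac{m_{j,\alpha}}{\alpha!}\partial^\alpha\psi_y(z_j)\Big\|_{L^2(\mu(dy))}\le C(\sqrt\Delta+rQ+\omega).
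\tag{6.2}
$$
We claim that $Q$ satisfies the same bound, with another constant independent of $r$.

Suppose that $\operatorname{supp}\mu$ has positive Lebesgue measure. A nontrivial combination of the functions $y\mapsto\partial^\alpha\psi_y(z_j)$ is a nonzero analytic function, so it cannot vanish on the support. These functions are therefore independent in $L^2(\mu)$, and the claim follows.

Now let $d=1$, and let $2k_j$ be the order of the zero of $1-g^*$ at $z_j$. For $k_j\le\alpha\le2$, (6.1) gives
$$
|m_{j,\alpha}|^2\le\int_{U_j}|x-z_j|^{2k_j}d\rho\le C\Delta.
$$
It remains to show that the functions with $\alpha<k_j$ are independent in $L^2(\mu)$.

A nontrivial sum $\sum_jP_j(y)e^{z_jy}$ with distinct real $z_j$ and $\deg P_j<k_j$ has fewer than $\sum_jk_j$ real zeros, counted with multiplicity (Pólya and Szegő, 1976, Part V). So it suffices that $\mu$ have at least $\sum_jk_j$ support points. If it has $N<\infty$ of them, the same rule shows that $(g^*)'$ has fewer than $2N$ real zeros. By Rolle's theorem, it has at least $\sum_j(2k_j-1)+J-1=2\sum_jk_j-1$. Thus $\sum_jk_j\le N$, and the claim follows.

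Fixing $r$ small now gives $Q+\omega\le C\sqrt\Delta$. The two quantities in the lemma are at most $C\|f\|_{C^2}(Q+\omega)$ and $C(Q+\sqrt Q+\omega)$. Since $Q$ and $\omega$ are bounded, this completes the proof. ∎

Fix $b>0$ with $\rho^*\in\mathcal S_b$. For $\nu\in\mathcal P(B)$, put
$$
\varepsilon=\|\nu-\mu\|_*,\qquad\Delta_\nu(\rho)=L_\nu(\rho)-L_\nu(\rho^*),
$$
and let $\mathcal D_\nu$ be the dissipation for the law $\nu$. For probability measures $\rho\in\mathcal S_b$, Lemma 6.1 gives $\|\log(a_\rho/a^*)\|_{C^d(B)}\le C\sqrt{\Delta(\rho)}$. The functions $y\mapsto\partial^\alpha\psi_y(x)/a_\rho(y)$, $|\alpha|\le3$, are bounded in $C^d(B)$ uniformly in $x$. Hence, for some $C_1\ge1$,
$$
|\Delta_\nu(\rho)-\Delta(\rho)|\le C_1\varepsilon\sqrt{\Delta(\rho)},\qquad
\|g_{\nu,\rho}-g^*\|_{C^3}\le C\big(\sqrt{\Delta(\rho)}+\varepsilon\big).
\tag{6.3}
$$

### 6.2. A gradient inequality with exponent 3/4

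When $d\ge2$, moving straight toward a degenerate maximum can lower the score. The next lemma bounds this effect.

**Lemma 6.2.** *Let $f\ge0$ be real analytic near $0$, with $f(v)=O(|v|^4)$. For every $\kappa>0$, there is a neighborhood of $0$ on which*
$$
\tfrac12v\cdot\nabla f(v)-f(v)\ge-\kappa|v||\nabla f(v)|.
$$

*Proof.* The set where the inequality fails is semianalytic. If it accumulates at $0$, the curve selection lemma (Łojasiewicz, 1965) gives an analytic arc $v(t)=t^mv_0+O(t^{m+1})$, $v_0\ne0$, that lies in this set for small $t>0$.

The function $\varphi(t)=f(v(t))$ is nonnegative and analytic, and it is $O(t^{4m})$. So $t\varphi'\ge2m\varphi$ for small $t>0$. Since $t\dot v=mv+O(t|v|)$, we get $\frac12v\cdot\nabla f-f\ge-Ct|v||\nabla f|$ along the arc. This is a contradiction. ∎

**Proposition 6.3.** *There are $c,\Delta_*>0$ such that*
$$
\mathcal D_\nu(\rho)\ge c\,\Delta(\rho)^{3/2}
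$$
*for all $\nu\in\mathcal P(B)$ and probability measures $\rho\in\mathcal S_b$ with $4C_1^2\varepsilon^2\le\Delta(\rho)\le\Delta_*$.*

*Proof.* Otherwise there is a sequence of such pairs with $0<\Delta\to0$ and $\mathcal D:=\mathcal D_\nu(\rho)=o(\Delta^{3/2})$. All asymptotic notation refers to this sequence. Put
$$
u=g_{\nu,\rho}-1,\qquad u^*=g^*-1,\qquad\zeta=u-u^*.
$$
By (6.3), $\|\zeta\|_{C^3}=O(\sqrt\Delta)$ and
$$
\sum_jw_ju(z_j)=\int\Big(\frac{a^*}{a_\rho}-1\Big)d\nu\ge\Delta_\nu(\rho)\ge\frac\Delta2.
\tag{6.4}
$$
We show that the left side is at most $o(\Delta)$. For each fixed $r>0$, $|u|$ is eventually bounded away from zero at distance more than $r$ from $Z$. Thus
$$
\rho\{x:\operatorname{dist}(x,Z)>r\}=O(\mathcal D)=o(\Delta).
\tag{6.5}
$$

*Step 1: the masses.* For each $j$ with $w_j>0$, fix a small neighborhood $U_j$ of $z_j$. Let $E_j$ denote expectation under $\rho$ conditioned on $U_j$. Lemma 6.1, applied to a smooth cutoff, and (6.5) give $\rho(U_j)=w_j+O(\sqrt\Delta)$. The complement $W$ of these neighborhoods has mass $O(\sqrt\Delta)$. Since $\int u\,d\rho=0$, Cauchy–Schwarz gives
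$$
\sum_{w_j>0}w_jE_ju=\sum_{w_j>0}\{w_j-\rho(U_j)\}E_ju-\int_Wu\,d\rho=O(\Delta^{1/4}\sqrt{\mathcal D})=o(\Delta).
\tag{6.6}
$$
It is therefore enough to prove $u(z_j)\le E_ju+o(\Delta)$. Fix $j$ and write $E=E_j$.

*Step 2: recentering and contraction.* The analytic splitting lemma (the Morse lemma with parameters) gives coordinates $\xi=(\xi',\xi'')$ centered at $z_j$ in which
$$
-u^*=|\xi'|^2+f(\xi'').
$$
Here $f$ is analytic with vanishing 2-jet, and either block may be absent. Since $f\ge0$, its cubic terms vanish too. So $f=O(|\xi''|^4)$ and $|\nabla f|\le C|\xi|^3$. We take $U_j$ to be a ball in these coordinates, and differentiate in $\xi$.

Put $\bar\xi=E\xi$. Apply Lemma 6.1 to cutoffs of $\xi$ and $|\xi|^2$, and use (6.5). This gives the first two estimates in
$$
|\bar\xi|=O(\sqrt\Delta),\qquad E|\xi|^2=O(\sqrt\Delta),\qquad E|\xi|^3=o(\sqrt\Delta).
\tag{6.7}
$$
The third follows from the second and (6.5), with $r$ arbitrarily small.

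Define the linear functional
$$
\Lambda(\varphi)=E\big[\varphi(\xi)-\tfrac12(\xi+\bar\xi)\cdot\nabla\varphi(\xi)\big].
$$
For a quadratic polynomial, direct expansion gives $\Lambda(\varphi)=\varphi(0)-\frac12\bar\xi^{\mathsf T}\nabla^2\varphi\,\bar\xi$. Taylor's formula and (6.7) then give
$$
\Lambda(\zeta)=\zeta(0)+O\big(\|\zeta\|_{C^3}\{|\bar\xi|^2+E|\xi|^3+|\bar\xi|E|\xi|^2\}\big)=u(z_j)+o(\Delta).
$$
By Cauchy–Schwarz, $\Lambda(u)=Eu+O(\Delta^{1/4}\sqrt{\mathcal D})=Eu+o(\Delta)$. Hence
$$
u(z_j)=Eu-\Lambda(u^*)+o(\Delta).
\tag{6.8}
$$

*Step 3: the optimal score.* We have
$$
\Lambda(u^*)=|\bar\xi'|^2+E\big[\tfrac12\xi''\cdot\nabla f-f\big]+\tfrac12\bar\xi''\cdot E\nabla f.
$$
The last term is $o(\Delta)$ by (6.7). For every fixed $\kappa>0$, Lemma 6.2 and (6.5) bound the middle term below by $-\kappa E[|\xi||\nabla f|]-o(\Delta)$.

To estimate this expectation, put $p=\nabla_{\xi''}\zeta(0)$. Since $\nabla f=\nabla_{\xi''}\zeta-\nabla_{\xi''}u$,
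$$
E|\nabla f-p|^2=O(\Delta E|\xi|^2+\mathcal D)=O(\Delta^{3/2}).
$$
The event $\{|\xi|^2\le2E|\xi|^2\}$ has conditional probability at least $1/2$. On it, $|\nabla f|=O(\Delta^{3/4})$. It follows that $|p|=O(\Delta^{3/4})$, and so $E|\nabla f|^2=O(\Delta^{3/2})$. Cauchy–Schwarz gives $E[|\xi||\nabla f|]=O(\Delta)$.

Since $\kappa$ is arbitrary, $\Lambda(u^*)\ge-o(\Delta)$. Now (6.6) and (6.8) contradict (6.4). ∎

### 6.3. Proof of the rate bounds

We use the following fact. If nonnegative numbers satisfy $t_n-t_{n+1}\ge ct_n^{3/2}$, then $t_{n+1}^{-1/2}\ge t_n^{-1/2}+c/2$ as long as they are positive. Hence $t_n=O(n^{-2})$.

*Proof of Theorem 2.4.* For (i), Theorem 2.2 gives $\Delta(\rho_n)\to0$. Choose $b$ so that all iterates lie in $\mathcal S_b$. Proposition 6.3 with $\nu=\mu$ and (3.2) give the recursion above for $\Delta(\rho_n)$ and large $n$. Lemma 6.1 then gives the distance bound.

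For (ii), put $\ell=\max_B(-\log a_{\rho_0})$. Choose $b$ so that $\mathcal S_b$ contains all sublevels $\{L_\nu\le\ell\}$. All iterates lie in $\mathcal S_b$, and (3.2) holds uniformly in $\nu$. With $\chi=C_1^2\varepsilon^2$, (6.3) gives
$$
\tfrac12(\Delta-\chi)\le\Delta_\nu\le\tfrac12(3\Delta+\chi)
\tag{6.9}
$$
for probability measures in $\mathcal S_b$. In particular, $L_\nu(\rho^*)-L_\nu^*\le\chi/2$.

The maps $T_n$ and factors $h_n$ are uniformly Lipschitz, and the $h_n$ are uniformly bounded. On $\mathcal S_b$ we have $\|g_{\nu,\rho}-g_{\mu,\sigma}\|_{C^1}\le C\{d_{\rm BL}(\rho,\sigma)+\varepsilon\}$. Hence
$$
d_{\rm BL}(\rho^\nu_{n+1},\rho_{n+1})\le C\{d_{\rm BL}(\rho^\nu_n,\rho_n)+\varepsilon\}.
$$
Choose $n_1$ with $\Delta(\rho_{n_1})<\Delta_*/4$, and put $t_n=\Delta_\nu(\rho_n^\nu)$. There is $\varepsilon_1>0$ such that $\varepsilon\le\varepsilon_1$ implies $t_{n_1}\le\Delta_*/4$ and $\chi\le\Delta_*/2$. The sequence $t_n$ is nonincreasing, so (6.9) gives $\Delta(\rho_n^\nu)\le\Delta_*$ for all $n\ge n_1$.

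While $t_n>7\chi$, (6.9) also gives $\Delta(\rho_n^\nu)\ge\max\{4\chi,t_n/2\}$. Proposition 6.3 and (3.2) then yield $t_n-t_{n+1}\ge ct_n^{3/2}$. Thus
$$
t_n\le\max\{7\chi,\ C(n-n_1)^{-2}\}\qquad(n>n_1).
$$
This proves (2.3) for $\varepsilon\le\varepsilon_1$ and $n>n_1$. In the remaining cases the gap is at most $\ell$, and we enlarge $C$. ∎

*Proof of Corollary 2.5.* The space $H^d(B)$ embeds compactly in $C(B)$. So the Dirac masses are bounded in its dual Hilbert space, and independence gives $\mathbb E\|\mu_N-\mu\|_*^2\le C/N$. This proves (i).

The embedding also makes $\mathcal P(B)$ compact for $\|\cdot\|_*$. When $d=1$, (2.3) holds at every $\mu\in\mathcal P(B)$, with some constant $C_\mu$. Given $\kappa>0$, finitely many sets $\{\nu:C_\mu\|\nu-\mu\|_*^2<\kappa\}$ cover $\mathcal P(B)$. So the supremum in (ii) is at most $\kappa+O(n^{-2})$. ∎

## 7. Slow convergence at flat maxima of the score

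**Lemma 7.1.** *Let $k\ge2$ and $0<c_1\le c_2$. Suppose that*
$$
\tau_{n+1}=\tau_n(1-\alpha_n\tau_n^{2k-2}+\beta_n),\qquad\sum_n|\beta_n|\le\tfrac14,
$$
*and that $\alpha_n\in[c_1,c_2]$ whenever $0<\tau_n\le2\tau_0$. If $\tau_0>0$ is small enough in terms of $k$ and $c_2$, then $\tau_n\asymp(n+1)^{-1/(2k-2)}$, locally uniformly in $\tau_0$.*

*Proof.* The products $P_n=\prod_{i<n}(1+\beta_i)$ lie in $[3/4,4/3]$. The numbers $v_n=\tau_n/P_n$ satisfy $v_{n+1}=v_n(1-\alpha_n'v_n^{2k-2})$, with $\alpha'_n$ comparable to $\alpha_n$. By induction, they are positive and decreasing. The increments of $v_n^{-(2k-2)}$ then lie between two positive constants. ∎

*Proof of Proposition 2.6(i).* Put $F(x)=e^{-x^2/2}\cosh x=1-x^4/12+O(x^6)$. Then $g_{\delta_0}=F\le1$, so $\rho^*=\delta_0$. All iterates are symmetric. For symmetric $\rho$,
$$
g_\rho=F\Big/\int F\,d\rho,\qquad L(\rho)-L^*=-\log\int F\,d\rho.
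$$
Since $\int F\,d\rho_0=e^{1/4}/\sqrt2>2/3$, induction with (3.2) gives $\|g_{\rho_n}\|_\infty\le3/2$. So (2.1) holds.

By Lemma 7.1, orbits that start in a small interval $[r,2r]$ satisfy $x_n\asymp n^{-1/2}$. Their weight factors are at least $F(x_{n+1})\ge1-Cx_{n+1}^4$, and the product of these factors is bounded below. Thus a fixed positive mass stays at distance of order $n^{-1/2}$ from $0$. Identity (6.1) gives the gap bound. The test function $\min\{1,|x|\}$ gives the distance bound. ∎

For part (ii), we surround a very flat maximum by enough other maxima to pin down the fitted values.

*Proof of Proposition 2.6(ii).* *The score.* Let $Y_1<\dots<Y_k$ and $p_1,\dots,p_k$ be the Gauss–Hermite nodes and weights for $\mathcal N(0,1)$. Put $F_j(t)=p_je^{tY_j-t^2/2}$ and $F=\sum_jF_j$. The function $F$ is even. The quadrature error formula gives
$$
F\le1,\qquad F(t)=1-\frac{k!}{(2k)!}t^{2k}+O(t^{2k+2}).
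$$
For a large integer $m$, let $\lambda_j$ be the largest $\lambda\ge0$ such that
$$
f_{j,\lambda}(t,s)=e^{-s^2/2}\big\{F(t)+m^{-1}F_j(t)(\cosh\lambda s-1)\big\}\le1\quad\text{on }\mathbb R^2.
$$
Evaluating at $(0,\lambda)$ shows that $e^{\lambda_j^2/2}\le2m/p_j$. So $\cosh(2\lambda_j+2)=o(m)$. For large $m$, it follows that
$$
f_{j,\lambda}(t,s)\le e^{-s^2/2}(1+s^2/2)\le1\qquad(|s|\le2,\ \lambda\le\lambda_j+1).
$$
For $\lambda_j<\lambda\le\lambda_j+1$, the set $\{f_{j,\lambda}>1\}$ is nonempty and uniformly bounded. Letting $\lambda\downarrow\lambda_j$, we find $(t_j,s_j)$ with $s_j\ge2$ and $f_{j,\lambda_j}(t_j,s_j)=1$. By symmetry, $\lambda_{k+1-j}=\lambda_j$, and we may take $(t_{k+1-j},s_{k+1-j})=(-t_j,s_j)$.

On $\mathbb R\times\mathbb R^{km}$, define
$$
g^*=\sum_{j=1}^kg_j^*,\qquad
g_j^*(t,x)=e^{-|x|^2/2}F_j(t)\,\frac1m\sum_{i=1}^m\cosh(\lambda_jx_{ji}).
$$
For fixed $t$, the function $e^{|x|^2/2}g^*$ is convex in the variables $x_{ji}^2$. For fixed $|x|$, it is therefore largest on a coordinate axis. There $g^*$ equals one of the $f_{j,\lambda_j}$. So $g^*\le1$, with equality on the sets
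$$
O_j=\{(t_j,\pm s_je_{ji}):i\le m\},
$$
where $e_{ji}$ are the coordinate vectors.

Let $M_{jl}$ be the constant value of $g_l^*$ on $O_j$. The matrix $M$ is stochastic, and $\sum_{l\ne j}M_{jl}\le e^{-s_j^2/2}\le e^{-2}$. So $M$ is diagonally dominant and invertible.

*The data.* Each $g_j^*$ has the form $c_j\sum_{y\in\mathcal X_j}\psi_y$, where $c_j>0$ and $\mathcal X_j=\{(Y_j,\pm\lambda_je_{ji}):i\le m\}$. Take positive weights $w_j=w_{k+1-j}$ that sum to one, and set
$$
\rho^*=\sum_jw_j\operatorname{Unif}(O_j),\qquad\mu(\{y\})=c_ja_{\rho^*}(y)\quad(y\in\mathcal X_j).
$$
Then $\mu$ is uniform on each $\mathcal X_j$, and $\mu(\mathcal X_j)=(M^{\mathsf T}w)_j$. So $\mu$ is a probability measure. Also $g_{\mu,\rho^*}=g^*$, so $\rho^*$ is a minimizer.

The invertible map $M^{\mathsf T}$ preserves sums and the symmetry $j\leftrightarrow k+1-j$. We can therefore choose $w$ so that $\mu$ has rational masses. It is then the empirical measure of a data set with repeated points.

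*The dynamics.* The problem is invariant under signed permutations within each block $(x_{ji})_{i\le m}$. It is also invariant under the map that sends $t$ to $-t$ and reverses the order of the blocks. If $\rho$ has these symmetries, then $g_\rho-g^*=\sum_lv_lg_l^*$ for some $v\in\mathbb R^k$.

Let such a $\rho$ be close to $\rho^*$. Average this identity under $\rho$ on a fixed small ball around a point of $O_j$. The left side is $(g_\rho-1)+(1-g^*)$. By (6.1) and (3.5), its average is $O(\sqrt{\mathcal D}+\Delta)=O(\sqrt{\mathcal D})$. The right side averages to $(M'v)_j$, where $M'$ is as close to $M$ as we wish. Hence
$$
\|g_\rho-g^*\|_{C^2}\le C\sqrt{\mathcal D(\rho)}.
\tag{7.1}
$$

Fix a small $\tau_0>0$ and start from
$$
\rho_0=(1-\kappa)\rho^*+\tfrac\kappa2\mathcal N(0,I)+\tfrac\kappa4\big(\delta_{(\tau_0,0)}+\delta_{(-\tau_0,0)}\big).
$$
For small $\kappa>0$, Remark 4.1 shows that (2.1) holds, that the iterates stay near $\rho^*$, and that $\sum_n\sqrt{\mathcal D(\rho_n)}$ is as small as we wish.

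By symmetry, the atom that starts at $(\tau_0,0)$ stays at points $(\tau_n,0)$. The function $g_{\rho_n}(t,0)-F(t)$ is even, so (7.1) bounds its derivative by $C|t|\sqrt{\mathcal D(\rho_n)}$. Lemma 7.1 gives $\tau_n\asymp n^{-1/(2k-2)}$.

By (3.1), (3.3) and (7.1), the weight of this atom is multiplied at step $n$ by at least $1-C\tau_{n+1}^{2k}-C\sqrt{\mathcal D(\rho_n)}$. The deficits are summable, so the weight stays bounded below. Identity (6.1) gives
$$
L(\rho_n)-L^*\ge c\,\tau_n^{2k}\ge c'n^{-k/(k-1)}.\qquad∎
$$

## 8. Consequences and the role of the step size

Let $\mu$ be an empirical measure of diameter $D$, and put $\ell=L(\rho_0)$. In our normalization, the threshold of Wang et al. (2026) is
$$
\eta_0=\frac{c_0^2}{c_0+e^{-1}},\qquad c_0=\tfrac12\exp\Big\{-\ell-\tfrac12\big(\sqrt{2\ell+2\log2}+D\big)^2\Big\}.
$$
By (2.2), $1\le\Gamma\le1/(2c_0)$. So $\eta_0<ec_0^2<\Gamma^{-2}$, which gives $2/\Gamma>2\sqrt{\eta_0}>\eta_0$.

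The gain is larger for samples from a Gaussian mixture. Fix $d$ and $\rho_0$. Let $X_i=\vartheta_i+\xi_i$, where the $\vartheta_i$ are uniformly bounded and the $\xi_i$ are independent standard Gaussian vectors. With probability tending to one, $\ell$ and the mean of the $|X_i|$ are bounded, and $D=(2+o(1))\sqrt{2\log N}$. On this event, $\Gamma\le N^{-1}\sum_ie^{(|\xi_i|+C)^2/2}$. With probability tending to one, all $|\xi_i|$ are at most $t=\sqrt{3\log N}$, and
$$
\mathbb E\big[e^{(|\xi_1|+C)^2/2};\,|\xi_1|\le t\big]\le C't^de^{Ct}.
$$
Markov's inequality therefore gives, with probability tending to one,
$$
\eta_0=N^{-8+o(1)},\qquad 2/\Gamma\ge e^{-C''\sqrt{\log N}}=N^{-o(1)}.
$$

The constant $2$ in Theorem 2.2 cannot be increased. For $\mu=\delta_0$, $\rho_0=\delta_x$ with $x\ne0$, and $\eta=2$, the iterates alternate between $\delta_x$ and $\delta_{-x}$. Here $\|g_{\rho_n}\|_\infty=\Gamma=e^{|x|^2/2}$, which is arbitrarily close to one.

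The constants in Theorem 2.4 depend on $\mu$, $\rho_0$, $B$ and the steps, and the proof does not make them explicit. On the line, the results cover every compactly supported law. In higher dimensions they do not. For example, let $\mu$ be uniform on a planar circle of radius $R>\sqrt2$ centered at the origin. Then $\nabla^2g_{\delta_0}(0)=(R^2/2-1)I$, so $\delta_0$ is not optimal. The score of a rotation-invariant minimizer therefore has a circle of maxima, and $\mu$ does not have finite type. Convergence for such laws, and for laws with unbounded support, is left open.
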